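\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\FrakA}{\mathfrak{A}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\IB}[1]{#1\text{-}\Inf\Bc}
\newcommand{\IE}[1]{#1\text{-}\Inf\Ex}
\newcommand{\TB}[1]{#1\text{-}\Txt\Bc}
\newcommand{\res}{{\upharpoonright}}
\DeclareMathOperator{\Age}{Age}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\mk}{mark}

\title[Learning without the Halting Problem]{Limit Learning Equivalence Structures\\ without the Halting Problem}
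\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Identifying the isomorphism type of an equivalence structure in the limit may require a noncomputable learner. We ask how much of this obstacle remains when the conjectures need only be correct from some point on, without settling on one program. This criterion is called $\Inf\Bc$-learning.

Our main result is that an oracle adds no power to $\Inf\Bc$-learners of equivalence structures if and only if it is computable from the halting problem. We deduce that every uniformly enumerable family of equivalence structures that is learnable at all has a computable $\Inf\Bc$-learner. We also determine exactly how these learners compare with explanatory learners that use an oracle, and we show that for learning from text the useless oracles are just the low ones. Finally, we prove that every finite learnable family of computable structures, in any finite relational signature, has a computable $\Inf\Bc$-learner. This answers a question of Bazhenov and San Mauro.
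\end{abstract}

\maketitle

\section{Introduction}

Suppose that a learner is told, pair by pair, which natural numbers are equivalent, and that after each piece of information it writes a program for building an equivalence structure. If it eventually keeps to one program, and that program builds a copy of the observed structure, we speak of \emph{explanatory} learning ($\Ex$). If we only ask that almost all of its programs build such a copy, we speak of \emph{behaviorally correct} learning ($\Bc$). The data may be positive and negative (an \emph{informant}, $\Inf$) or only positive (a \emph{text}, $\Txt$).

These criteria come from inductive inference \cite{Gold,CS}. Fokina, K\"otzing, and San Mauro \cite{FKS} studied $\Inf\Ex$-learning of equivalence structures. They showed that $\zero''$ suffices for every learnable uniformly enumerable family without infinite classes, and that computable learners do not suffice. Learnability by arbitrary functions has since been characterized for general structures, from informant \cite{BFS} and from text \cite{BFRSV}. For such learners $\Bc$ and $\Ex$ coincide \cite{FKS,BCJSS}, and Cipriani and Rossegger \cite{CR} examine how uniform this coincidence is. Bazhenov and San Mauro \cite{BS} proved that $\zero'$ suffices for every finite learnable family of computable structures. They asked whether multiple indices for one structure help computable learners, and they proposed studying the oracles that do not help.

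We ask whether, for equivalence structures, \emph{the work of the oracle can be left to the conjectures}. A conjecture runs forever, so it can follow an approximation to the halting problem. However, it cannot take back what it has built. As in \cite{FKS}, let $[n_0:k_0,\dots,n_r:k_r]$ be the structure with exactly $k_i$ classes of size $n_i$ and no other classes.

\begin{example}
Every finite part of $[2:1,5:\omega]$ embeds into $[3:1,5:\omega]$, and conversely. A program can therefore switch between these two goals finitely often and still reach the last one. On the other hand, a program that has built eight classes of size $5$ on its way to $[1:\omega,5:\omega]$ can no longer build $[1:\omega,5:7]$.
\end{example}

So the learner must tell its conjectures which finite structures are safe to build, including infinitely many that it has not yet seen. We show that it can do this, because every equivalence structure has only finitely many minimal forbidden substructures. Writing the oracle of the learner as a prefix, we obtain in Theorem~\ref{thm:main}
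\[
\IB{X}=\IB{\zero}\iff X\le_T\zero'.
\]
This is quite unlike the learning of computable functions. There $\zero'$ learns everything, and the useless oracles are the computable sets and the sets of $1$-generic degree below $\zero'$, all of which are low (Slaman and Solovay \cite{SS}; see \cite{Fort} for $\Bc$).

For uniformly enumerable families no oracle is needed at all. If any function learns such a family, then a computable $\Inf\Bc$-learner does, and it can be found effectively from the enumeration (Theorem~\ref{thm:enum}). We allow infinite classes, as well as repetitions in the enumeration. The closest earlier results that we know concern languages. Baliga, Case, and Jain \cite{BCJ} showed that noneffective tell-tales give a computable $\Bc$-learner for a uniformly decidable family. Case, Jain, and Sharma \cite{CJS} synthesized learners for noisy data, which Stephan \cite{Ste} had related to the halting oracle. The sizes of unfinished equivalence classes act much like such noise.

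In Section~\ref{sec:related} we determine, for every $X$, which inclusions hold between $\IB{\zero}$ and $\IE{X}$. In particular,
\[
\IE{\zero'}\subsetneq\IB{\zero}\subsetneq\IE{\zero'''},
\]
while $\IE{\zero''}$ is incomparable with $\IB{\zero}$. We also show that negative data are essential for our results.

\begin{example}
A text for $[\omega:1]$ can infinitely often display two large classes, and merge them later. So a conjecture that reproduces what the text suggests may be beyond repair.
\end{example}

Indeed, for $\Txt\Bc$ exactly the low oracles are useless (Theorem~\ref{thm:text}). Section~\ref{sec:other} discusses what carries over to other structures.

\section{Learning with Programs as Conjectures}

Until Section~\ref{sec:other}, all structures are equivalence structures. The structures to be learned, and their copies, have domain $\omega$. A \emph{segment} is a structure $\sigma$ with domain $\{0,\dots,s-1\}$, and we write $|\sigma|=s$. The restriction of $\B$ to this domain is $\B[s]$.

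Fix a G\"odel numbering of the programs that output a finite or infinite increasing chain of segments, and let $\Hy_e$ be the union of the chain output by program $e$. The conjecture $e$ is \emph{correct for $\A$} if $\Hy_e\cong\A$. In \cite{FKS}, conjectures refer to a computable list of structures with domain $\omega$. Appendix~\ref{app:total} gives such a list for which the classes $\IB{X}$ are the same as ours. Some choice is necessary, since for a list without repetitions $\Bc$ is just $\Ex$.

An informant for $\B$ effectively yields the segments $\B[s]$, and conversely. We may thus take a \emph{learner} to be a total function from segments to conjectures.

\begin{definition}
A learner $M$ \emph{$\Inf\Bc$-learns} $\A$ if, for every copy $\B$ of $\A$, the conjecture $M(\B[s])$ is correct for almost all $s$. It \emph{$\Inf\Ex$-learns} $\A$ if these sequences of conjectures are also eventually constant. A family is in $\Inf\Bc$ if one learner $\Inf\Bc$-learns all its members, and in $\IB{X}$ if an $X$-computable learner does. The same notation is used for the other criteria.
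\end{definition}

A \emph{text} for $\B$ is a sequence $T$ that lists exactly the related pairs of $\B$, possibly with pauses. The criteria $\Txt\Bc$ and $\Txt\Ex$ are defined by giving the learner the initial parts $T[s]$ of an arbitrary text for an arbitrary copy. For such a finite sequence $\sigma$, let $\A_\sigma$ be the equivalence structure that it generates on the numbers it mentions.

A family is \emph{uniformly enumerable} if, up to isomorphism, it consists of the terms of a uniformly computable sequence of structures. Unlike \cite{FKS}, we permit repetitions.

\subsection{Ages and Frames}

The \emph{age} $\Age(\A)$ is the class of finite structures that embed into $\A$. A map from $(F,\bar b)$ to $(\A,\bar a)$ is always required to send $\bar b$ to $\bar a$.

\begin{lemma}\label{lem:wqo}
For every $\A$ and every tuple $\bar a$ from $\A$, possibly empty, there are finitely many finite $(G_i,\bar c_i)$ such that a finite $(F,\bar b)$ embeds into $(\A,\bar a)$ if and only if no $(G_i,\bar c_i)$ embeds into $(F,\bar b)$. The same holds with injective homomorphisms in place of embeddings.
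\end{lemma}

\begin{proof}
Describe $(F,\bar b)$ by the atomic type of $\bar b$, the vector of sizes of the classes that meet $\bar b$, and a list of the sizes of the other classes. There is an embedding whenever the types agree, the first vector is dominated by the second, and the first list is dominated termwise by a sublist of the second. By Higman's lemma \cite{Hig}, embeddability is therefore a well-quasi-order. So is the larger relation given by injective homomorphisms. In either order, the finite structures that do not map to $(\A,\bar a)$ form an upward closed set, which has a finite basis.
\end{proof}

\begin{definition}
A \emph{frame} is a finitary universal formula $\psi(x_0,\dots,x_{n-1})$ that includes the conjuncts $x_i\ne x_j$ for $i<j<n$. A structure \emph{realizes} $\psi$ if it satisfies $\exists\bar x\,\psi$. We let $\Ext(\psi)$ be the decidable set of segments $\tau$ with $|\tau|\ge n$ and $\tau\models\psi(0,\dots,n-1)$.
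\end{definition}

The next lemma is a finitary form of the strong locking sequences of \cite{MO,FKS}. We prove it in Appendix~\ref{app:lock}.

\begin{lemma}\label{lem:lock}
Suppose that $M$ $\Inf\Bc$-learns $\A$.
\begin{enumerate}
\item[(a)] If $\A$ realizes $\psi$, then $M(\tau)$ is correct for $\A$ for some $\tau\in\Ext(\psi)$.
\item[(b)] $\A$ realizes a frame $\psi$ such that $M(\tau)$ is correct for $\A$ for all $\tau\in\Ext(\psi)$. If $M$ $\Inf\Ex$-learns $\A$, we can also have $M$ constant on $\Ext(\psi)$.
\end{enumerate}
\end{lemma}

\section{Characterizing the Useless Oracles}

\begin{thm}\label{thm:main}
For every $X\subseteq\omega$, we have $\IB{X}=\IB{\zero}$ if and only if $X\le_T\zero'$.
\end{thm}

We first prove the implication from right to left and apply it to enumerable families. The converse is proved in Section~\ref{sec:converse}.

\subsection{Eliminating the Halting Problem}

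A program that knows the right age can change its goal finitely often.

\begin{lemma}\label{lem:copy}
From indices for a computable sequence $(e_t)_{t\in\omega}$ and for a c.e.\ isomorphism-closed class $S$ of finite structures, one can compute a conjecture $h$ with the following property. If $e=\lim_t e_t$ exists, $\Hy_e$ is infinite, and $S=\Age(\Hy_e)$, then $\Hy_h\cong\Hy_e$.
\end{lemma}

\begin{proof}
Program $h$ keeps a segment $F$, initially empty, and at times an embedding $f$ of $F$ into its current goal. At step $t$, let $P$ be the part of $\Hy_{e_t}$ produced in $t$ steps. Discard $f$ if $t>0$ and $e_t\ne e_{t-1}$. If there is no $f$, look for an embedding of $F$ into $P$ and take it as $f$. If there now is an $f$, let $y$ be the least number outside its range. If $y\in P$, and the substructure of $P$ on the range of $f$ together with $y$ has appeared in $S$ by step $t$, then add to $F$ a preimage of $y$ and extend $f$.

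Under the hypotheses, $F$ always lies in $\Age(\Hy_e)$. So, once $e_t$ has settled, we obtain an embedding that is never discarded. Every extension that we then wait for is eventually allowed, and $f$ grows to an isomorphism.
\end{proof}

\begin{thm}\label{thm:elim}
$\IB{\zero'}=\IB{\zero}$. An index for the computable learner can be computed from an index for the $\zero'$-computable one.
\end{thm}

\begin{proof}
Let $M$ be $\zero'$-computable, and write $M=\lim_t M_t$ with the $M_t$ total and uniformly computable. Given a segment $\sigma$ with $|\sigma|=s$, call a finite structure $F$ \emph{plausible at $\sigma$} if
\begin{enumerate}
\item[(i)] $F$ embeds into $\sigma$, or
\item[(ii)] there is $t\ge s$ such that $F$ embeds into $\Hy_{M_t(\sigma[u])}$ for all $u$ with $|F|\le u\le s$.
\end{enumerate}
Let $S_\sigma$ consist of the finite structures all of whose substructures are plausible at $\sigma$. This class is c.e., uniformly in $\sigma$. Let $N(\sigma)$ be the conjecture that Lemma~\ref{lem:copy} gives for $(M_t(\sigma))_{t\in\omega}$ and $S_\sigma$. Then $N$ is computable.

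Suppose that $M$ learns $\A$, and let $\B$ be a copy of $\A$. Fix $u_0$ such that $M(\B[u])$ is correct for all $u\ge u_0$. By Lemma~\ref{lem:copy}, it is enough to show that $S_{\B[s]}=\Age(\A)$ for almost all $s$.

Let $F\in\Age(\A)$. If $|F|\ge u_0$, then $F$ satisfies (ii) at \emph{every} $\B[s]$: take $t$ so large that $M_t$ agrees with $M$ on $\B[0],\dots,\B[s]$. Up to isomorphism there are only finitely many smaller $F\in\Age(\A)$, and they all satisfy (i) for large $s$. Since ages are closed under substructures, $\Age(\A)\subseteq S_{\B[s]}$ for almost all $s$.

For the other inclusion, take the structures $G_i$ given by Lemma~\ref{lem:wqo} for the empty tuple. They do not embed into $\A$, so they never satisfy (i). Fix one $u\ge u_0$ with $u\ge|G_i|$ for all $i$. Let $s\ge u$ be so large that $M_t(\B[u])=M(\B[u])$ for all $t\ge s$. Then this $u$ shows that no $G_i$ satisfies (ii) at $\B[s]$. Every finite structure outside $\Age(\A)$ contains a copy of some $G_i$, so $S_{\B[s]}\subseteq\Age(\A)$.
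\end{proof}

\subsection{Learning Uniformly Enumerable Families}

The equivalence of the first three conditions below is a finitary version of the characterizations in \cite{MO,BFS}. What is new is that they imply the fourth.

\begin{thm}\label{thm:enum}
For a uniformly enumerable family $\FrakA$, the following conditions are equivalent.
\begin{enumerate}
\item $\FrakA\in\Inf\Ex$.
\item $\FrakA\in\Inf\Bc$.
\item Each $\A\in\FrakA$ realizes a frame that is realized by no member of $\FrakA$ nonisomorphic to $\A$.
\item $\FrakA\in\IB{\zero}$.
\end{enumerate}
A learner for (4) can be computed from an index for the enumeration.
\end{thm}

\begin{proof}
Both (1) and (4) imply (2). To get (1) from (2), replace every conjecture by the least conjecture for an isomorphic structure. For $(2)\Rightarrow(3)$, take the frame of Lemma~\ref{lem:lock}(b), and apply Lemma~\ref{lem:lock}(a) to any member of $\FrakA$ that realizes it.

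Assume (3), and let $(\A_j)_{j\in\omega}$ enumerate $\FrakA$. By Theorem~\ref{thm:elim}, it suffices to construct a $\zero'$-computable $\Inf\Bc$-learner, uniformly in the enumeration. List all pairs $(\psi_k,\bar a_k)$ of a frame and a tuple of numbers of matching length. Call $k$ \emph{alive at $\sigma$} if $\bar a_k$ lies in $\sigma$ and $\sigma\models\psi_k(\bar a_k)$. For $j\le s=|\sigma|$, the \emph{score} of $j$ is the largest $r\le s$ such that, for every alive $k<r$, some tuple of numbers below $s$ satisfies $\psi_k$ in $\A_j$. Computing the scores takes finitely many $\Pi^0_1$ questions. The learner outputs a conjecture for $\A_j$, where $j\le s$ is least with maximal score.

Let $\B\cong\A_i$. By (3), there is $k_0$ such that $\B\models\psi_{k_0}(\bar a_{k_0})$ and every $\A_j$ that realizes $\psi_{k_0}$ is isomorphic to $\B$. For large $s$, a number $k\le k_0$ is alive at $\B[s]$ exactly when $\B\models\psi_k(\bar a_k)$. These finitely many frames have witnesses in $\A_i$, so for large $s$ the score of $i$ exceeds $k_0$. The score of the selected $j$ then exceeds $k_0$ too. Hence $\A_j$ realizes $\psi_{k_0}$, and $\A_j\cong\B$.
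\end{proof}

\begin{remark}
Theorems~\ref{thm:elim} and~\ref{thm:enum} also hold for learning up to bi-embeddability, with the same proofs, since bi-embeddable structures have the same age.
\end{remark}

\subsection{All Other Oracles Help}\label{sec:converse}

For $L\subseteq\omega$, let $\C(L)$ have infinitely many classes of each odd size, one class of size $2x+2$ for each $x\in L$, and no other classes. We call the elements of $L$ \emph{markers}. Let $\C^+(L)$ be $\C(L)$ with one infinite class added. The set
\[
\mk(e)=\{x:\Hy_e\text{ has a class of size exactly }2x+2\}
\]
is $\Sigma^0_2$, uniformly in $e$. Part (a) of the next lemma is a standard construction (compare \cite{CCHM}).

\begin{lemma}\label{lem:code}\leavevmode
\begin{enumerate}
\item[(a)] A computable copy of $\C(L)$ can be found effectively from a $\Sigma^0_2$ index for $L$.
\item[(b)] If $L\subseteq L'$, then $\C(L')$ realizes every frame that $\C(L)$ realizes. Moreover, $\C(L)$ and $\C^+(L)$ realize the same frames.
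\item[(c)] There is a computable function $\nu$ such that, whenever $2n$ is the only even element of $L$, we have $\lim_s\nu(\B[s])=n$ for all copies $\B$ of $\C(L)$ or $\C^+(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a computable approximation such that $x\in L$ if and only if $x\in L_t$ for almost all $t$. Keep a class of size $2x+2$ while $x\in L_t$. When $x$ leaves, add one element to this class, and when $x$ returns, start a new class. Also add infinitely many classes of each odd size.

(b) Suppose that $\C(L)\models\psi(\bar a)$, and add any new classes to $\C(L)$. Each finite substructure of the result that contains $\bar a$ embeds into $\C(L)$ over $\bar a$, by moving the pieces of new classes into unused large odd classes. So $\psi(\bar a)$ remains true. Conversely, let $\C^+(L)\models\psi(\bar a)$. Shrink the infinite class to a finite odd size, without removing elements of $\bar a$. This substructure is isomorphic to $\C(L)$ and satisfies $\psi(\bar a)$.

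(c) Let $\nu(\sigma)=n$ for the least pair $\langle y,n\rangle$ such that the class of $y$ in $\sigma$ has size $4n+2$, and let $\nu(\sigma)=0$ if there is no such pair. For each fixed pair, this test eventually gives the answer that is true in $\B$.
\end{proof}

\begin{lemma}\label{lem:jump}
If $\IE{X}\subseteq\IB{\zero}$, then $X'\le_T\zero''$.
\end{lemma}

\begin{proof}
Let $Z$ be the join of $X'$ and its complement. Consider the family consisting of $\C(\{2n\})$ for $n\in Z$ and $\C(\{2n,2n+1\})$ for $n\notin Z$. An $X$-computable learner can find $n$ and $Z(n)$ in the limit. So the family has a computable $\Inf\Bc$-learner $M$. We claim that $n\in Z$ if and only if
\[
\C(\{2n\})\text{ realizes some }\psi\text{ with }2n+1\notin\mk(M(\tau))\text{ for all }\tau\in\Ext(\psi).
\]
If $n\in Z$, this holds by Lemma~\ref{lem:lock}(b). If $n\notin Z$, it fails by Lemmas~\ref{lem:code}(b) and~\ref{lem:lock}(a). The condition is $\Sigma^0_3$. Thus $X'$ is $\Delta^0_3$.
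\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:elim} and Lemma~\ref{lem:jump}, it remains to find a family in $\IB{X}\setminus\IB{\zero}$ when $X\le_T\zero''$ and $X\not\le_T\zero'$. Write $X=\lim_v X_v$ with the $X_v$ uniformly $\zero'$-computable. Effectively choose distinct odd markers $x(\rho,t)$, for all binary strings $\rho$ and all $t\ge|\rho|$.

\subsubsection*{Informal strategy}
We devote one structure to each partial computable function $\varphi_n$. In round $t$ we threaten to end the construction with the markers $x(\rho,t)$, $\rho\subset X$, present. This forces $\varphi_n$ to conjecture the markers along some approximation to $X$. If the construction goes on, we grant $x(\rho,t)$ only when $\rho$ is used again in a later round. The true strings are used again and again, so all their markers are granted. A false string is used a last time, and at that time $\varphi_n$ makes an error.

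\subsubsection*{The construction}
Fix $n$ and work with oracle $\zero'$. At the start of round $t$ we have a finite set $D_t$ of odd markers and a segment $\sigma_t$. The classes of even size in $\sigma_t$ are precisely one class of size $2x+2$ for each $x\in\{2n\}\cup D_t$. Let $D_0=\emptyset$, and let $\sigma_0$ be a single class of size $4n+2$.

\smallskip\noindent\textbf{Round $t$.}
Search for $v\ge t$ and an extension $\tau$ of $\sigma_t$ that enlarges no class of $\sigma_t$, such that $\varphi_n(\tau)$ is defined and
\[
x(\rho,t)\in\mk(\varphi_n(\tau))\quad\text{for all }\rho\subseteq X_v\res t.
\]
This condition is c.e.\ in $\zero'$. If the search succeeds, put $\tau_t=\tau$, $\rho_t=X_v\res t$, and
\[
D_{t+1}=D_t\cup\{x(\rho,t'):\rho\subseteq\rho_t,\ |\rho|\le t'<t\}.
\]
Obtain $\sigma_{t+1}$ from $\tau_t$ as follows. Add one element to each class of even size that is disjoint from $\sigma_t$. Then add a class of size $2x+2$ for each $x\in D_{t+1}\setminus D_t$, and a class of each odd size up to $2t+1$. Go to round $t+1$.

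\smallskip
For a binary string $\alpha$, let
\[
L_{n,\alpha}=\{2n\}\cup\bigcup_t D_t\cup\{x(\rho,t):\rho\subseteq\alpha,\ |\rho|\le t,\text{ round $t$ is started}\}.
\]
These sets are $\Sigma^0_2$, uniformly in $n$ and $\alpha$.

\subsubsection*{The verification}
We show that $L_{n,X\res u}$ is the same set $L_n$ for almost all $u$, and that $\varphi_n$ does not learn $\C(L_n)$. This suffices. Indeed, the family $\{\C(L_n):n\in\omega\}$ is then $\Inf\Bc$-learned by the $X$-computable learner that, on input $\sigma$, uses Lemma~\ref{lem:code}(a) to conjecture $\C(L_{\nu(\sigma),X\res|\sigma|})$.

First suppose that some round $t$ starts and never ends. Then $L_{n,X\res u}$ is the same set $L_n$ for all $u\ge t$. It contains $x(\rho,t)$ for all $\rho\subseteq X\res t$. It also contains $\{2n\}\cup D_t$, so $\sigma_t$ extends to a copy $\B$ of $\C(L_n)$ in which no class of $\sigma_t$ is enlarged. If $\varphi_n$ learned $\C(L_n)$, the search would succeed with $\tau=\B[s]$ for large $s$ and $v$. So it does not.

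Now suppose that every round ends. Each $\rho\subset X$ is an initial segment of almost all $\rho_t$, and each other string is an initial segment of only finitely many. The first fact shows that all markers $x(\rho,t')$ with $\rho\subset X$ belong to $\bigcup_t D_t$. Hence $L_{n,X\res u}$ equals $L_n=\{2n\}\cup\bigcup_t D_t$ for every $u$, and $\B=\bigcup_t\sigma_t$ is a copy of $\C(L_n)$.

The sequence $(\rho_t)$ is $\zero'$-computable, $|\rho_t|=t$, and $X\not\le_T\zero'$. So there are arbitrarily large $t_0$ with $\rho_{t_0}\not\subset X$. Given one, put $\rho=\rho_{t_0}$, and let $t\ge t_0$ be the last round with $\rho\subseteq\rho_t$. Then $x(\rho,t)\in\mk(\varphi_n(\tau_t))$. But $x(\rho,t)\notin L_n$, since only a later round $t''$ with $\rho\subseteq\rho_{t''}$ could add it. Thus $\varphi_n$ is wrong on infinitely many segments $\tau_t$ of $\B$.
\end{proof}

\section{Related Learning Criteria}\label{sec:related}

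We first compare computable $\Bc$-learners with explanatory learners that have an oracle.

\begin{thm}\label{thm:ex}
Let $X\subseteq\omega$.
\begin{enumerate}
\item $\IE{X}\subseteq\IB{\zero}$ if and only if $X'\le_T\zero''$.
\item $\IB{\zero}\subseteq\IE{X}$ if and only if $\zero^{(4)}\le_T X'$.
\end{enumerate}
\end{thm}

\begin{proof}
Call a set $R$ of pairs $(\psi,e)$ a \emph{table} for $\FrakA$ if every $\A\in\FrakA$ realizes the frame of some pair in $R$, and $\Hy_e\cong\A$ for every such pair. If $\FrakA$ has a table $R\le_T Y'$, then $\FrakA\in\IE{Y}$. To see this, let $(R_s)$ be a $Y$-computable approximation to $R$, and list all triples $(\psi,\bar a,e)$. On input $\sigma$, inspect the first $|\sigma|$ triples. Output the $e$ of the first one with $(\psi,e)\in R_{|\sigma|}$ and $\sigma\models\psi(\bar a)$, or $0$ if there is none. For each triple this test settles on its true value, so the learner converges to a correct conjecture.

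(1) One direction is Lemma~\ref{lem:jump}. For the other, let $M\le_T X$ be an $\Inf\Ex$-learner for $\FrakA$. By Lemma~\ref{lem:lock}, the pairs $(\psi,e)$ such that $M(\tau)=e$ for all $\tau\in\Ext(\psi)$ form a table. It is computable in $X'$, hence in $\zero''$. So $\FrakA\in\IE{\zero'}$, and Theorem~\ref{thm:elim} applies.

(2) $(\Leftarrow)$ Let $M$ be a computable $\Inf\Bc$-learner for $\FrakA$. By Lemma~\ref{lem:lock}, the pairs $(\psi,e)$ such that $\Hy_{M(\tau)}\cong\Hy_e$ for all $\tau\in\Ext(\psi)$ form a table. Having at least $m$ classes of size $k$ is a $\Sigma^0_2$ property for finite $k$, and a $\Sigma^0_3$ property for $k=\omega$. So isomorphism is $\Pi^0_4$, and so is the table.

$(\Rightarrow)$ We first show that $\zero''\le_T X'$. Let $W_n$ be the $n$th c.e.\ set, put $m=|W_n|\le\omega$, and, with $k$ ranging over $\omega$, let
\begin{align*}
L_n^0&=\{2n\}\cup\{4k+1:k\le m\}\cup\{4k+3:k<m\},\\
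L_n^1&=\{2n\}\cup\{4k+1:k<m\}\cup\{4k+3:k\le m\}.
\end{align*}
The family of all $\C(L_n^i)$ is uniformly enumerable. It satisfies Theorem~\ref{thm:enum}(3): use a frame that describes the complete class of the marker $2n$ and, if $m$ is finite, that of $4m+1$ or $4m+3$, respectively. So the family has an $\Inf\Ex$-learner $M\le_T X$.

Given $n$, the oracle $X'$ can find a frame $\psi$ with $M$ constant on $\Ext(\psi)$, together with a tuple $\bar a$ that satisfies $\psi$ in the computable copy of $\C(L_n^0)$. It can also compute a bound $b(n)$ on the sizes of the classes that meet $\bar a$. If $m$ is finite, then $\bar a$ meets the class of the marker $4m+1$. Otherwise $\psi$ would be realized in $\C(L_n^0\setminus\{4m+1\})$, hence in $\C(L_n^1)$, and the constant value of $M$ would be correct for two nonisomorphic structures. Thus $W_n$ is finite if and only if $|W_n|\le b(n)$. This gives $\zero''\le_T X'$.

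Next, from a $\Sigma^0_3$ statement we can effectively build a copy of $\C^+(\{2n\})$ if it is true, and of $\C(\{2n\})$ if it is false. Write the statement as ``$W_{f(y)}$ is infinite for some $y$''. For each finite sequence $(k_0,\dots,k_{y-1})$, consider the $\Pi^0_2$ condition that $W_{f(y)}$ is infinite and $|W_{f(i)}|=k_i$ for all $i<y$. Exactly one of these conditions holds if the statement is true, and none holds otherwise. For each condition, add to $\C(\{2n\})$ a class that starts with one element and gains two elements at a time, doing so infinitely often exactly when the condition holds.

Let $Q=\{n:\forall k\,P(n,k)\}$ be $\Pi^0_4$-complete, where $P$ is $\Sigma^0_3$. Put $\A_n=\C^+(\{2n\})$ for $n\in Q$, and $\A_n=\C(\{2n\})$ otherwise. This family is in $\IB{\zero}$: on input $\sigma$, let $n=\nu(\sigma)$ and apply the preceding construction to the statement $\forall k\le|\sigma|\,P(n,k)$. So it has an $\Inf\Ex$-learner $N\le_T X$. With oracle $X'$, search for a frame $\psi$ realized in $\C(\{2n\})$ such that $N$ has a constant value $g(n)$ on $\Ext(\psi)$. By Lemmas~\ref{lem:lock} and~\ref{lem:code}(b), the search succeeds and $\Hy_{g(n)}\cong\A_n$. Therefore
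\[
n\in Q\iff\Hy_{g(n)}\text{ has an infinite class}.
\]
So $g\le_T X'$ reduces $Q$ to a $\Sigma^0_3$ set. Since $\zero''\le_T X'$, it follows that $Q$ is c.e.\ in $X'$. Hence $\zero'''$ and its complement are both c.e.\ in $X'$, and $\zero'''\le_T X'$. The same reduction now gives $Q\le_T X'$.
\end{proof}

We turn to learning from text, where the analogues of Theorems~\ref{thm:elim} and~\ref{thm:enum} both fail.

\begin{thm}\label{thm:text}\leavevmode
\begin{enumerate}
\item $\TB{X}=\TB{\zero}$ if and only if $X'\le_T\zero'$.
\item Some uniformly enumerable family is in $\Txt\Ex$ but not in $\TB{\zero}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\E_n(k,r)=[1:k,\ 2:\omega,\ n+3:1,\ \omega:r]$. As in Lemma~\ref{lem:code}(c), the number $n$ can be found in the limit from any text for a copy. For $Z\subseteq\omega$, let
\[
\mathfrak{E}_Z=\{\E_n(1,1):n\in Z\}\cup\{\E_n(1,2):n\notin Z\}.
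\]
We claim that $Z$ is $\Sigma^0_2$ whenever $\mathfrak{E}_Z$ has a computable $\Txt\Bc$-learner $M$. Fix uniformly computable copies $\B_n$ of $\E_n(1,1)$, and consider the following $\Sigma^0_2$ condition on $n$:
\begin{quote}
There is a finite sequence $\sigma$ of related pairs of $\B_n$ such that, for every extension $\tau$ of $\sigma$ by such pairs, $\Hy_{M(\tau)}$ has at most one class with more than $n+3$ elements.
\end{quote}
It holds for $n\in Z$. Otherwise we could alternate between adding the next pair of $\B_n$ and forcing a wrong conjecture, and so obtain a text on which $M$ fails. It fails for $n\notin Z$. Given $\sigma$, split the infinite class of $\B_n$ into two infinite parts, one of which contains all of its elements mentioned in $\sigma$. This is a copy of $\E_n(1,2)$, and it has a text that extends $\sigma$ and uses only related pairs of $\B_n$. On this text $M$ eventually conjectures two infinite classes. The claim follows.

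(1) $(\Rightarrow)$ Let $Z$ be the join of $X'$ and its complement. An $X$-computable learner finds $n$ and $Z(n)$ in the limit, so $\mathfrak{E}_Z\in\TB{X}$. By the claim, $X'$ is $\Delta^0_2$.

$(\Leftarrow)$ Let $M\le_T X$ be a $\Txt\Bc$-learner for $\FrakA$, let $T$ be a text for a copy of $\A\in\FrakA$, and let $F$ be finite. The statement $F\in\Age(\A)$ is $\Sigma^0_2$ in $T$. By Lemma~\ref{lem:textlock}, its negation holds exactly when $\A$ realizes a text frame $p$ such that $F$ embeds into no $\Hy_{M(\tau)}$ with $\tau\in\Ext(p)$. Realizing $p$ is $\Sigma^0_2$ in $T$. The remaining clause does not mention $T$ and is $\Pi^0_1$ in $X$, hence $\Delta^0_2$.

Thus both answers have $\Sigma^0_2$ definitions, uniformly in $T$ and $F$. By following the least witness not yet refuted, we get a computable test on $(T[s],F)$ that, for each fixed $F$, is eventually right about whether $F\in\Age(\A)$. This is the only property of clause (i) used in the proof of Theorem~\ref{thm:elim}. Since $M\le_T\zero'$, that proof applies, with this test in place of (i) and with $T[s]$ in place of $\B[s]$.

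(2) Let $m_n=0$ if $W_n$ is infinite, and $m_n=1$ otherwise. Take the family of all $\E_n(m_n+1,1)$ and all $\E_n(m_n,2)$. It is uniformly enumerable: keep one extra singleton, and whenever $W_n$ grows, enlarge it to a pair and start a new one. The family contains $\mathfrak{E}_Z$ for $Z=\{n:W_n\text{ is infinite}\}$, so by the claim it is not in $\TB{\zero}$.

A noncomputable learner finds $n$ and looks up $m_n$. Exactly one of the following is then true of the target, and it determines the target: there are $m_n+1$ singleton classes, or there are two classes with more than $n+3$ elements. The learner follows the least tuple that witnesses one of these statements in $\A_{T[s]}$. The status of each tuple settles on its true value, so this is a $\Txt\Ex$-learner.
\end{proof}

\section{Relation to Other Classes of Structures}\label{sec:other}

Our definitions, and Lemma~\ref{lem:copy}, apply to any finite relational signature. The proofs of Theorems~\ref{thm:elim} and~\ref{thm:enum} use nothing about equivalence structures beyond Lemma~\ref{lem:wqo}. They therefore work for the models of any universal sentence whose finite models, with any fixed number of distinguished elements, are well-quasi-ordered by embeddability. By Kruskal's theorem \cite{Kru}, forests viewed as partial orders are an example.

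For finite families no such assumption is needed.

\begin{thm}\label{thm:finite}
Every finite $\Inf\Ex$-learnable family of computable structures in a finite relational signature is in $\IB{\zero}$.
\end{thm}

\begin{proof}
By \cite[Theorem 3.1]{BS}, such a family $\{\A_0,\dots,\A_k\}$ has a $\zero'$-computable $\Inf\Ex$-learner $M$, with a computable approximation $(M_t)$. From each nonempty difference $\Age(\A_i)\setminus\Age(\A_j)$ choose one structure, and let $\mathcal F$ be the finite set of those chosen. The age of a member of the family is determined by its intersection with $\mathcal F$.

Given $\sigma$, take the least $i$ such that the members of $\mathcal F$ that embed into $\sigma$ are exactly those in $\Age(\A_i)$, or $i=0$ if there is none. Apply Lemma~\ref{lem:copy} to $(M_t(\sigma))_{t\in\omega}$ and $\Age(\A_i)$. On any copy of a member of the family, $\Age(\A_i)$ is eventually the right age and $M(\sigma)$ is eventually correct.
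\end{proof}

By \cite[Theorem 4.1]{BS}, there is a learnable pair of computable structures that no computable learner identifies when each structure has a single name. Theorem~\ref{thm:finite} thus answers the last question of \cite{BS}: multiple indices do help, and for finite families they make the oracle unnecessary.

For infinite families, some restriction on the structures is necessary.

\begin{thm}
There is a family of graphs in $\IE{\zero'}\setminus\IB{\zero}$.
\end{thm}

\begin{proof}
For each total computable $f$, let $G_f$ be the disjoint union of cycles of lengths $\langle x,f(x)\rangle+3$, $x\in\omega$. With oracle $\zero'$, find the least $e$ such that $\varphi_e$ agrees with the cycles seen so far, and conjecture the graph built from $\varphi_e$. This $\Inf\Ex$-learns every $G_f$. Given a computable $\Inf\Bc$-learner, we could feed it the copy of $G_f$ built from the values of $f$, and turn each conjecture into a program that finds $f(x)$ by searching for the corresponding cycle. This would $\Bc$-learn the class of all total computable functions, which is impossible \cite{CS}.
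\end{proof}

\appendix

\section{Locking Frames}\label{app:lock}

The arguments here follow Blum and Blum \cite{BB}, as adapted to structures in \cite{MO,FKS}. Lemma~\ref{lem:wqo} supplies a finite description of the admissible extensions.

\subsection{Frames for Informants}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
(a) Choose a copy $\B$ of $\A$ with $\B\models\psi(0,\dots,n-1)$. Since $\psi$ is universal, $\B[s]\in\Ext(\psi)$ for all $s\ge n$. For large $s$, the conjecture $M(\B[s])$ is correct.

(b) Suppose that there is no such frame. We build a chain of segments $\sigma$, with compatible embeddings $f\colon\sigma\to\A$. At step $k$, first extend $\sigma$ and $f$ so that $k$ is in both the domain and the range of $f$. Let $\bar a=(f(0),\dots,f(|\sigma|-1))$. By Lemma~\ref{lem:wqo}, there is a frame $\psi$ that holds of $\bar b$ in a finite $F$ exactly when $(F,\bar b)$ embeds into $(\A,\bar a)$. Then $\A\models\psi(\bar a)$, so by assumption $M(\tau)$ is wrong for some $\tau\in\Ext(\psi)$. By the choice of $\psi$, the segment $\tau$ extends $\sigma$, and $f$ extends to an embedding of $\tau$. Continue from $\tau$. In the limit $f$ is an isomorphism, and we have a copy of $\A$ on which $M$ errs infinitely often. This is a contradiction.

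For an explanatory learner, suppose that $M$ is constant on $\Ext(\psi)$ for no $\psi$ realized in $\A$. The same construction, choosing $\tau$ with $M(\tau)\ne M(\sigma)$, makes $M$ diverge. So there is such a frame, and the constant value is correct by (a).
\end{proof}

\subsection{Frames for Texts}

\begin{definition}
A \emph{text frame} is a pair $p=(\sigma,\psi)$. Here $\sigma$ is a finite sequence of pairs and pauses, mentioning the numbers $\bar c$, and $\psi(\bar x)$ is the negation of an existential formula whose matrix is built from the equivalence relation and $\ne$ by $\wedge$ and $\vee$. We let $\Ext(p)$ be the set of finite sequences $\tau$ extending $\sigma$ with $\A_\tau\models\psi(\bar c)$. A structure $\A$ \emph{realizes} $p$ if $\A\models\psi(f(\bar c))$ for some injective homomorphism $f\colon\A_\sigma\to\A$.
\end{definition}

\begin{lemma}\label{lem:textlock}
Suppose that $M$ $\Txt\Bc$-learns $\A$. For every text frame $p$ realized in $\A$, the conjecture $M(\tau)$ is correct for some $\tau\in\Ext(p)$. For some such $p$, it is correct for all $\tau\in\Ext(p)$.
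\end{lemma}

\begin{proof}
Let $f$ witness that $\A$ realizes $p=(\sigma,\psi)$. Extend $f$ to a bijection from $\omega$ onto $\A$, and pull the relation back to get a copy $\B$. Extend $\sigma$ to a text $T$ for $\B$. Each inclusion $\A_{T[s]}\to\B$ is an injective homomorphism, and such maps preserve $\neg\psi$. So $T[s]\in\Ext(p)$ for all large $s$, which proves the first assertion.

Suppose that the second assertion fails. We build sequences $\sigma$ with compatible injective homomorphisms $f\colon\A_\sigma\to\A$. At step $k$, extend them so that $k$ is in the domain and the range of $f$, and $\sigma$ lists every pair from the domain of $f$ whose image is related. By Lemma~\ref{lem:wqo}, some $\psi$ of the required form holds of $\bar b$ in a finite $F$ exactly when $(F,\bar b)$ has an injective homomorphism to $(\A,f(\bar c))$. Then $\A$ realizes $(\sigma,\psi)$, so $M(\tau)$ is wrong for some $\tau\in\Ext(\sigma,\psi)$. Extend $f$ to $\A_\tau$ and continue from $\tau$. In the limit we obtain a text for a copy of $\A$ on which $M$ errs infinitely often, a contradiction.
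\end{proof}

\section{Conjectures with Domain $\omega$}\label{app:total}

The following construction resembles that of punctual copies in \cite{KMN}.

\begin{thm}
There are a uniformly computable list $(\M_{e,m})_{e,m\in\omega}$ of equivalence structures with domain $\omega$ and a computable function $\mu$ on segments with the following property. For every $\B$ and almost all $s$, we have $\M_{e,\mu(\B[s])}\cong\B$ for all $e$ with $\Hy_e\cong\B$. Consequently, $\IB{X}$ is unchanged if conjectures refer to this list.
\end{thm}

\begin{proof}
We build $\M_{e,m}$ in two phases, skipping the first if $m=0$. The first phase lasts as long as $\Hy_e$ has shown at most $m$ classes. Let $k_1\ge\dots\ge k_r$ be their current sizes. At each step we add an element to one distinguished class, and we bring our other classes up to the sizes $k_2,\dots,k_r$.

In the second phase we add a new singleton to a reserve at each step. Meanwhile we search for an embedding into $\Hy_e$ of the structure $F$ built in the first phase. Once it is found, we copy the rest of $\Hy_e$, at most one element per step, and we use the oldest reserve singleton whenever a new class is needed. Elements are added at every step, so the domain is $\omega$.

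If $\Hy_e$ is infinite and has exactly $m$ classes, then the first phase never ends and produces a copy of $\Hy_e$. If $\Hy_e$ has infinitely many classes and $F$ embeds into it, then every reserve singleton is eventually used, and we again get a copy. The embedding exists if $m=0$. It also exists if the class sizes of $\Hy_e$ have no finite bound: send the distinguished class into a large enough class $K$, and use $r-1$ of the $r$ observed classes other than $K$ for the sizes $k_2,\dots,k_r$.

Let $\mu(\sigma)$ be the number of classes of $\sigma$ if some class has more elements than this number, and $0$ otherwise. If $\B$ has finitely many classes, then $\mu(\B[s])$ is eventually their number. If the class sizes of $\B$ have a finite bound, then it is eventually $0$. In the remaining case, every value of $m$ works.
\end{proof}

\end{document}
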